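\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dv}{div}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bU}{\mathbb{U}}

\title{\LARGE \bf The Lawnmower Is the Shortest Tour with Guaranteed Kriging Accuracy in de Wijs Fields, up to Boundary Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
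A robot that may sample freely along its tour must keep the kriging error of a random field below a tolerance everywhere in a polygon. We determine the shortest such tour, up to an additive multiple of the perimeter, for the de Wijs (logarithmic) field with prediction blocks that are small compared with the track spacing. The lawnmower attains the optimum, and every asymptotically optimal tour is locally a lawnmower near most points. The length formula extends to slowly varying tolerances and to teams of robots. For point prediction in Mat\'ern fields, the lawnmower's approximation ratio in large environments tends to one as the smoothness and the ratio of spacing to range tend to zero. The main tool is a sharp inequality: the area of a simply connected planar domain is at most $\pi/4$ times its perimeter times its largest conformal radius.
\end{abstract}

\section{Introduction}
A robot surveying a farm with a soil sensor usually drives along equally spaced parallel lines. Informative path planning tries to improve on this lawnmower pattern by exploiting spatial correlation. Dutta, Wilde, Tokekar, and Smith \cite{dutta} gave the task a precise form: find the shortest tour whose measurements bring the kriging error below a tolerance at every location. For a squared-exponential covariance truncated at a range $r_{\max}$, they obtained an approximation ratio of about $70.2\,r_{\max}/r_{\min}$, where $r_{\min}$ is the radius served by one sample. They also showed by example that distant samples can jointly be more informative than the distance to the nearest one suggests. This is the obstacle to a sharp lower bound. It leaves open what the shortest tour looks like, and whether planning can beat the lawnmower at all.

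We answer both questions for the de Wijs field, whose variogram is logarithmic. This is a classical geostatistical model and the continuum limit of first-order lattice autoregressions \cite{besag}. McCullagh and Clifford \cite{mccullagh} found that, together with white noise, it describes crop yields across many uniformity trials. We keep the worst-case constraint and the free samples of \cite{dutta}, and use the exact kriging error with no truncation. The covariance does have to change, since the untruncated squared-exponential problem has infimum zero (Section~\ref{sec:problem}).

In a de Wijs field, the kriging error at a point is determined by the conformal radius of the unvisited region around it. The problem therefore asks how much area a curve of given length can serve while keeping the conformal radius bounded. Comparison with inscribed discs loses a factor $4/\pi$ and cannot tell straight tracks from winding ones. We instead use Liouville's equation for the conformal radius to construct a vector field whose flux measures length and whose divergence measures area, exactly so for a strip.

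\emph{Related Work:}
Suryan and Tokekar \cite{suryan} introduced placement and routing with a pointwise error guarantee, and \cite{dutta} corrected and improved their analysis. Jakkala et al.\ \cite{jakkala} handle obstacles and non-stationary kernels, with approximation guarantees for a surrogate in which each target is served by a single sample. For bandlimited fields, Gr\"ochenig et al.\ \cite{grochenig} found the best family of parallel lines and showed that the problem over all curves is ill-posed without stability bounds. Optimal rates, without sharp constants, for integration along curves are given in \cite{ehler}.

The closest results come from shape optimization. Parallel lines are asymptotically optimal among connected sets of given length for the average distance \cite{mosconi}, the compliance of a membrane \cite{tilli}, and the first Dirichlet eigenvalue \cite{tillizucco}. Those proofs use functions of the distance to the set, as in P\'olya's inequalities \cite{polya}, and we borrow their localization by a grid. Stripes were also recently shown to minimize certain quadratic nonlocal energies \cite{reggiani}. Our constraint is a maximum over locations of the regular part of a Green function, and those arguments do not appear to reach it.

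Two ideas in our proof have known origins. Comparing a gradient with that of a one-dimensional solution follows Modica \cite{modica}, and combining a level-set identity with the Gauss--Bonnet theorem is in the spirit of Stern \cite{stern}. Lemma~\ref{lem:grad} is a form of the distortion theorem for locally univalent Bloch functions \cite{liuminda,bonk}. We have not found Theorem~\ref{thm:iso} in the literature.

\emph{Contributions:}
First, we prove the sharp inequality between area, perimeter, and conformal radius (Theorem~\ref{thm:iso}). Second, consider a de Wijs field on a simple polygon of area $A$ and perimeter $P$, and let $d$ be the lawnmower spacing that just meets the tolerance. If $d$ is at least $2\pi$ block radii, the optimal length lies between $A/d-P$ and $A/d+\frac32P$ (Theorem~\ref{thm:tour}). The same theorem treats Lipschitz tolerances and several robots, which are the two extensions proposed in \cite{dutta}. Third, for a constant tolerance, asymptotically optimal tours must consist locally of parallel lines near most points (Theorem~\ref{thm:rigid}). Finally, we transfer the length formula, up to a factor arbitrarily close to one, to sufficiently rough Mat\'ern fields with a range much larger than $d$ (Theorem~\ref{thm:matern}). We make no optimality claim for smoother fields.

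\section{Preliminaries}
We identify $\mathbb{R}^2$ with $\mathbb{C}$. The open unit disc is $\bU$, the open disc of radius $r$ about $x$ is $B(x,r)$, and the Laplacian is $\nabla^2$.

\subsection{Conformal Radius}
Let $h$ map $\bU$ conformally onto a domain $\Omega$. The \emph{conformal radius} of $\Omega$ is the real-analytic function
\[
R(h(z)):=(1-|z|^2)\,|h'(z)|.
\]
We use the following standard facts \cite{pommerenke,bandle}. The conformal radius increases with the domain. In a strip of width $d$ its maximum is $2d/\pi$. The theorems of Koebe and Bieberbach give
\begin{equation}\label{eq:koebe}
\dist(x,\partial\Omega)\le R(x)\le4\dist(x,\partial\Omega),\quad|\nabla R|\le4.
\end{equation}
Liouville's equation holds:
\begin{equation}\label{eq:liouville}
R\,\nabla^2R=|\nabla R|^2-4.
\end{equation}
Equivalently $\nabla^2\log R=-4/R^2$, so $\log R$ is superharmonic. The Green function satisfies $g_\Omega(x,y)=\log(R(x)/|x-y|)+o(1)$ as $y\to x$. If $\Omega$ is a bounded polygonal domain and $\omega_x$ is harmonic measure seen from $x$, then
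\begin{equation}\label{eq:harm}
\int\!\log|y-x|\,d\omega_x=\iint\!\log|y-z|\,d\omega_xd\omega_x=\log R(x).
\end{equation}

When $h$ is continuous on $\overline{\bU}$, let $\per(\Omega)$ be the length of the curve $t\mapsto h(e^{it})$. A slit is thus counted twice. The curve $t\mapsto h(re^{it})$ is a Poisson average of shifts of this curve, so its length is at most $\per(\Omega)$.

\subsection{Tours and Networks}
The environment $D$ is a closed simple polygon of area $A$ and perimeter $P$. A \emph{tour} $T$ is a closed polygonal walk in $D$. Its length $\len(T)$ counts every traversal, and $T$ also denotes the set of points visited.

A \emph{network} $\cN$ is a connected finite union of segments in $D$ that contains $\partial D$. The components of $D\setminus\cN$ are its \emph{cells}. They are simply connected because $\cN$ is connected. Each segment has two sides, and only one side of $\partial D$ faces a cell. Hence, if $\cN\setminus\partial D$ has length $L$,
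\begin{equation}\label{eq:sides}
\sum\nolimits_{\text{cells }\Omega}\per(\Omega)\le2L+P.
\end{equation}
We write $R$ for the conformal radius in each cell, and put $R=0$ on $\cN$.

\section{Problem Formulation}\label{sec:problem}
The de Wijs field $Z$ is the generalized Gaussian field with
\[
\operatorname{Var}\int Z\,dm=\sigma_0^2\iint\log\frac1{|y-z|}\,dm(y)\,dm(z)
\]
for compactly supported signed measures $m$ of total mass zero and finite energy. Point values have infinite variance, so one predicts local averages. Fix a block radius $\epsilon>0$, and let $m_x$ be the uniform probability measure on $\partial B(x,\epsilon)$.

A sample is an average of $Z$ over a piece of the tour. As in \cite{dutta}, only travel is charged, so independent measurement noise can be averaged away. The ordinary kriging error is therefore
\[
f_x(T):=\inf_m\operatorname{Var}\int Z\,d(m_x-m),
\]
where $m$ ranges over signed measures on $T$ of finite energy and total mass one. Enlarging the observed set cannot increase the error.

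For a network, the optimal $m$ is the balayage of $m_x$, and the error is the Green energy of $m_x$ \cite[Ch.~II]{saff}, \cite{mondal}. That is, for $B(x,\epsilon)\subset D$,
\begin{equation}\label{eq:green}
f_x(\cN)=\sigma_0^2\sum_{\text{cells }\Omega}\iint_{\Omega\times\Omega}g_\Omega\,dm_x\,dm_x.
\end{equation}
If $B(x,\epsilon)$ lies in one cell, the mean value property gives
\begin{equation}\label{eq:error}
f_x(\cN)=\sigma_0^2\log\bigl(R(x)/\epsilon\bigr).
\end{equation}

Given a tolerance $\Delta:D\to\mathbb{R}$, define the \emph{spacing}
\begin{equation}\label{eq:spacing}
d(x):=\tfrac{\pi}{2}\,\epsilon\,e^{\Delta(x)/\sigma_0^2}.
\end{equation}
This is the width of a strip whose largest error is $\Delta(x)$.

\begin{assumption}[Small Blocks]\label{ass}
We have $\Delta\ge\sigma_0^2\log4$ on $D$, or equivalently $d\ge2\pi\epsilon$. The function $1/d$ is $\lambda$-Lipschitz, with $\lambda=0$ for a constant tolerance.
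\end{assumption}

\begin{problem}[Shortest Tour]\label{prob}
Find the infimum $L^*$ of $\len(T)$ over tours $T$ such that $f_x(T)\le\Delta(x)$ whenever $B(x,\epsilon)\subset D$.
\end{problem}

For $k$ robots, the constraint is imposed on the union of $k$ tours, and $L_k^*$ is the infimum of the length of the longest one.

\begin{rem}
With the untruncated squared-exponential covariance, the analogous infimum is zero. This reflects the analyticity of that model \cite{karvonen}. Visit $n$ segments through one point, in distinct directions and of arbitrarily small total length. A function in the reproducing kernel Hilbert space that vanishes on them vanishes to order $n$ at the point. The subspaces of functions vanishing to order $n$ decrease to $\{0\}$, so by Dini's theorem the error tends to zero uniformly on $D$.
\end{rem}

\section{Solution Approach}
Section~\ref{sec:iso} proves the geometric inequality behind the lower bound. Section~\ref{sec:sweep} gives the algorithm \textsc{SweepTour} and its guarantee. Section~\ref{sec:rigid} describes all near-optimal tours, and Section~\ref{sec:matern} treats Mat\'ern fields.

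\subsection{A Sharp Isoperimetric Inequality}\label{sec:iso}
Our first lemma says that the conformal radius cannot be steep where it is close to an upper bound.

\begin{lem}[Gradient Bound]\label{lem:grad}
Suppose $R\le M$ on $\Omega$, and let $p:=|\nabla R|/2$. Then $p-\log(1+p)\le\log(M/R)$ on $\Omega$.
\end{lem}
\begin{proof}
Fix $x\in\Omega$ with $p=p(x)>0$. Map the upper half-plane conformally onto $\Omega$ by $\psi$, with $\psi(i)=x$. Writing $y=\operatorname{Im}z$, we have $R\circ\psi=2y|\psi'|$. The gradient of $\log R\circ\psi$ at $i$ has length $p$. After composing $\psi$ with a hyperbolic rotation about $i$, we may assume that it points straight down. Then $\partial_y\log|\psi'|=-(1+p)$ at $i$.

Let $y_0:=1/(1+p)$. The function $U:=\log\bigl(M/(2y_0|\psi'|)\bigr)$ is harmonic and positive on $\{y>y_0\}$. Harnack's inequality in this half-plane gives
\[
1+p=\partial_yU(i)\le\frac{U(i)}{1-y_0}=\frac{1+p}{p}\,U(i).
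\]
Thus $p\le U(i)=\log(M/R(x))+\log(1+p)$.
\end{proof}

Now scale so that $R\le2$, and write
\[
R=2\cos s,\qquad q:=|\nabla s|^2,\qquad w:=\frac1{\sin s\cos s},
\]
with $0\le s<\pi/2$ in $\Omega$. In a strip of width $\pi$, the function $s$ is the distance to the midline, and $q=1$. Wherever $s>0$, equation \eqref{eq:liouville} becomes
\begin{equation}\label{eq:s}
\nabla^2s=w\,(1-q).
\end{equation}

We need four functions of one variable:
\begin{align*}
N(s)&:=s-\sin s\cos s,\\
G(s)&:=\tan^2s\int_s^{\pi/2}\frac{N(u)\cos u}{\sin^3u}\,du,\\
E(q)&:=q\log q-q+1,\\
F(q)&:=(1+q)\log q-2(q-1).
\end{align*}
The function $G$ is positive and smooth on $(0,\pi/2]$, since the integral has a double zero at $\pi/2$. Direct calculation, using $N'=2\sin^2s$ and an integration by parts, gives
\begin{gather}
sw=1+Nw,\qquad G'=w\,(2G-N),\label{eq:ode}\\
2G\cos^2s=N+(\tfrac\pi2-2s)\sin^2s.\label{eq:closed}
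\end{gather}
An antiderivative of $G$ is $(\frac\pi4-\frac s2)(\tan s-s)$, and so
\begin{equation}\label{eq:half}
\int_0^{\pi/2}G(s)\,ds=\tfrac12.
\end{equation}

Define the \emph{defect}
\[
I:=w\,\bigl(N(s)E(q)-G(s)F(q)\bigr)
\]
wherever $\nabla R\ne0$. This covers almost all of $\Omega$, because $R$ is analytic and non-constant. The defect vanishes when $q=1$. The formula can be negative for large $q$, but Lemma~\ref{lem:grad} excludes such values.

\begin{lem}[Nonnegative Defect]\label{lem:defect}
If $R\le2$ on $\Omega$, then $I>0$ at every point where it is defined and $q\ne1$.
\end{lem}
\begin{proof}
We have $E(q)>0$ for $q\neq1$. Since $F(1)=0$ and $F'=E(q)/q$, we have $F<0$ for $q<1$, which settles that case.

For $q=e^\tau>1$,
\[
F=\sum_{n\ge3}\frac{(n-2)\tau^n}{n!},\qquad E=\sum_{n\ge2}\frac{(n-1)\tau^n}{n!}.
\]
Comparing coefficients gives $F<E$ and $F<\tau E/3$. It therefore suffices to prove
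\begin{equation}\label{eq:goal}
N/G\ge\min\{1,\tfrac13\log q\}.
\end{equation}

\emph{Case 1: $s\ge\pi/4$.} Put $z:=\pi-2s\in(0,\pi/2]$. By \eqref{eq:closed},
\begin{align*}
4(N-G)\cos^2s&=\tfrac\pi2(1-\cos z)-(z-\sin z\cos z)\\
&=\int_0^z\bigl(\tfrac\pi2-2\sin u\bigr)\sin u\,du.
\end{align*}
On $(0,\pi/2)$ the integrand changes sign once, from positive to negative, and its total integral is zero. Hence $N\ge G$.

\emph{Case 2: $s<\pi/4$.} Put $a:=\sin s$ and $t:=\tan s$. The ratio
\[
\frac{N(u)}{\sin^3u}=\int_0^1\frac{2r^2\,dr}{\sqrt{1-r^2\sin^2u}}
\]
increases from $2/3$ to $\pi/2$ on $(0,\pi/2]$. Thus $N\ge\frac23a^3$ and $G\le\frac\pi2t^2(1-a)=\frac\pi2a^2/(1+a)$, which gives
\begin{equation}\label{eq:NG}
N/G\ge\tfrac23\cdot\tfrac2\pi\,a(1+a).
\end{equation}

Next, $q=p^2/a^2$ with $p=|\nabla R|/2$. Comparing derivatives shows that $p-\log(1+p)\ge3p^2/(6+4p)$. Lemma~\ref{lem:grad} with $M=2$ then gives
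\[
\frac{3p^2}{6+4p}\le-\log\cos s=\tfrac12\log(1+t^2)\le\tfrac12t^2.
\]
This rearranges to $\sinh(\log(p/t))\le t/3$, so $\log(p/t)\le t/3$. Since $a^2\le1/2$, we have $t\le\sqrt2\,a$ and, by convexity, $-\log\cos s\le a^2\log2$. Therefore
\begin{align*}
\tfrac12\log q&=\log(p/t)-\log\cos s\\
&\le\tfrac{\sqrt2}3a+a^2\log2\le\tfrac2\pi\,a(1+a).
\end{align*}
The last step uses $\frac2\pi-\frac{\sqrt2}3>0.16$ and $\log2-\frac2\pi<0.06$. Together with \eqref{eq:NG}, this proves \eqref{eq:goal}.
\end{proof}

The next lemma shows that the defect measures wasted perimeter.

\begin{lem}[Level-Set Inequality]\label{lem:level}
Let $\Omega$ be bounded and simply connected, with finite perimeter and $R\le2$. Let $s_0:=\inf_\Omega s$. Then
\[
\tfrac\pi2\per(\Omega)\ge\area(\Omega)+\int_\Omega I+4\pi\int_{s_0}^{\pi/2}G(c)\,dc.
\]
\end{lem}
\begin{proof}
First assume that $h$ is conformal on a neighborhood of $\overline\bU$ and that $\sup R<2$. Then $s$ is smooth on $\overline\Omega$. On $\partial\Omega$ we have $R=0$ and $|\nabla R|=2$. Hence $s=\pi/2$ and $q=1$ there, and $\nabla s$ is the outward unit normal.

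For $0<\delta<1$, consider the smooth vector field
\[
X_\delta:=\bigl(s-G(s)\log(q+\delta)\bigr)\nabla s.
\]
Its flux through $\partial\Omega$ tends to $\frac\pi2\per(\Omega)$ as $\delta\to0$.

Where $q>0$, let $n:=\nabla s/\sqrt q$, and let $H:=\dv n$ be the curvature of the level curve. The function $\sqrt q\,H=\nabla^2s-\Hess s(n,n)$ is bounded, and $\nabla q\cdot\nabla s=2q(\nabla^2s-\sqrt q\,H)$. Hence
\begin{multline*}
\dv X_\delta=\bigl(s-G\log(q+\delta)\bigr)\nabla^2s+q\\
-G'q\log(q+\delta)-\frac{2Gq}{q+\delta}\bigl(\nabla^2s-\sqrt q\,H\bigr).
\end{multline*}
All terms are bounded uniformly in $\delta$, except $-G\log(q+\delta)\nabla^2s$. By \eqref{eq:s}, that term is positive where $q+\delta<1$. So $\dv X_\delta$ is uniformly bounded below.

By \eqref{eq:ode}, $(s-2G)w(1-q)+q=1+G'(q-1)$. Using this and \eqref{eq:s}, we find that almost everywhere
\begin{align*}
\lim_{\delta\to0}\dv X_\delta&=1+Gw(q-1)\log q-G'E+2G\sqrt q\,H\\
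&=1+I+2G\sqrt q\,H.
\end{align*}
The second line uses \eqref{eq:ode} and $(q-1)\log q-2E=-F$. The divergence theorem and Fatou's lemma give
\[
\tfrac\pi2\per(\Omega)\ge\area(\Omega)+\int_\Omega I+2\int_\Omega G\sqrt q\,H.
\]

By the coarea formula, the last integral equals $\int_{s_0}^{\pi/2}G(c)\bigl(\int_{\{s=c\}}H\bigr)dc$. Almost every $c\in(s_0,\pi/2)$ is a regular value, and then $\{s\le c\}$ is a nonempty smooth compact region. It has no holes. Indeed, a hole would lie in the simply connected domain $\Omega$, and the superharmonic function $\log R$ would have an interior minimum in it. By Gauss--Bonnet, each component contributes $2\pi$ to $\int_{\{s=c\}}H$. This proves the lemma in the smooth case.

In general, apply this case to $\Omega_r:=h(r\bU)$ with $r<1$. Its conformal radius at $h(z)$ is $(r-|z|^2/r)|h'(z)|$. This is bounded away from $2$ and converges to $R$ in $C^1$ on compact sets as $r\to1$. Also $\per(\Omega_r)\le\per(\Omega)$. The defects are nonnegative by Lemma~\ref{lem:defect}, so Fatou's lemma completes the proof.
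\end{proof}

\begin{thm}\label{thm:iso}
Let $\Omega\subset\mathbb{R}^2$ be a bounded simply connected domain of finite perimeter, and let $M$ be its largest conformal radius. Then
\[
\area(\Omega)\le\tfrac\pi4\,M\per(\Omega)-\tfrac\pi2\,M^2.
\]
The coefficient $\pi/4$ cannot be reduced.
\end{thm}
\begin{proof}
Scale so that $M=2$. Then $s_0=0$, and Lemmas~\ref{lem:defect} and \ref{lem:level} with \eqref{eq:half} give $\area(\Omega)+2\pi\le\frac\pi2\per(\Omega)$. For a rectangle of width $d$ we have $M\le2d/\pi$, while the ratio of area to perimeter tends to $d/2$ as the rectangle lengthens. This shows sharpness.
\end{proof}

\subsection{\textsc{SweepTour}}\label{sec:sweep}
Algorithm~\ref{alg} runs a lawnmower with a pass along the boundary. When the tolerance varies, it first cuts $D$ into pieces on which the spacing is nearly constant.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{Polygon $D$, spacing $d(\cdot)$, constant $\lambda$}
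\KwOut{Tour $T_{\rm S}$}
If $\lambda>0$, cut $D$ into pieces along a square grid of side $\lambda^{-1/2}$; otherwise $D$ is the only piece.\;
\ForEach{piece $Q$}{
Take $\partial Q$ and the chords cut from $Q$ by parallel lines of spacing $\min_Qd$.\;
Color the arcs of $\partial Q$ between chord endpoints alternately, and double the shorter color class.\;}
\Return{an Euler tour of all these edges}
\caption{\textsc{SweepTour}}\label{alg}
\end{algorithm}

All lines are taken in general position. Averaged over offsets, the total length cut from a region by lines of spacing $b$ is its area divided by $b$. We choose offsets that do not exceed this average. The grid then has length at most $2A\sqrt\lambda$ inside $D$, the pieces are simple polygons, and $1/d$ varies by at most $\sqrt{2\lambda}$ on each piece. Put
\[
J:=\int_D\frac{dx}{d(x)}.
\]

\begin{lem}[Upper Bound]\label{lem:upper}
Under Assumption~\ref{ass}, $T_{\rm S}$ is feasible and $\len(T_{\rm S})\le J+\frac32P+8A\sqrt\lambda$.
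\end{lem}
\begin{proof}
In each piece, Line 4 makes all degrees even and adds at most $\frac12\per(Q)$. The union over pieces is connected, so an Euler tour exists. The perimeters of the pieces sum to at most $P+4A\sqrt\lambda$, and the chords have total length at most $J+A\sqrt{2\lambda}$. This gives the length bound.

The set $T_{\rm S}$ is a network. Let $B(x,\epsilon)\subset D$. If this disc lies in a cell, that cell is contained in a strip of width at most $d(x)$. So $R(x)\le2d(x)/\pi$, and \eqref{eq:error} gives $f_x\le\Delta(x)$.

Otherwise the disc meets a grid line, or it lies in one piece and meets a sweep line. In either case, each cell meeting the disc lies on one side of that line. Let $\bar z$ be the reflection of $z$ in the line. For $y,z\in\partial B(x,\epsilon)$ in the same cell, comparison with a half-plane gives
\[
g_\Omega(y,z)\le\log\frac{|y-\bar z|}{|y-z|}\le\log\frac{4\epsilon}{|y-z|}.
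\]
The last expression is positive for all pairs on the circle, and its integral against $m_x\times m_x$ is $\log4$. By \eqref{eq:green}, $f_x\le\sigma_0^2\log4\le\Delta(x)$.
\end{proof}

\begin{lem}[Lower Bound]\label{lem:lower}
Under Assumption~\ref{ass}, if $T_1,\dots,T_k$ are jointly feasible, then
\[
\sum_i\len(T_i)\ge J-\frac P2-\frac{kP}{2\pi}-4A\sqrt\lambda.
\]
\end{lem}
\begin{proof}
Join each tour to $\partial D$ by a shortest segment. Its length is at most the inradius of $D$, hence at most $P/2\pi$. The tours, these links, $\partial D$, and the grid of Algorithm~\ref{alg} form a network $\cN$.

We claim that $R(x)\le2d(x)/\pi$ on $D$. If $\dist(x,\cN)\ge\epsilon$, this follows from \eqref{eq:error} and $f_x(\cN)\le\Delta(x)$. Otherwise, \eqref{eq:koebe} and Assumption~\ref{ass} give $R(x)\le4\epsilon\le2d(x)/\pi$.

For a cell $\Omega$ in a piece $Q$, Theorem~\ref{thm:iso} now yields $\area(\Omega)/\max_Qd\le\frac12\per(\Omega)$. Summing over cells and using \eqref{eq:sides},
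\[
J-A\sqrt{2\lambda}\le\sum_i\len(T_i)+\frac{kP}{2\pi}+2A\sqrt\lambda+\frac P2.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:tour}
For the de Wijs field on a simple polygon, under Assumption~\ref{ass},
\[
J-P-4A\sqrt\lambda\le L^*\le\len(T_{\rm S})\le J+\tfrac32P+8A\sqrt\lambda.
\]
In particular, for a constant tolerance with $dP<A$, \textsc{SweepTour} is an $\alpha$-approximation algorithm with
\[
\alpha:=\frac{1+3dP/(2A)}{1-dP/A}.
\]
For $k$ robots, with or without a common depot in $D$,
\[
\bigl|L_k^*-J/k\bigr|\le\tfrac52P+8A\sqrt\lambda/k.
\]
\end{thm}
\begin{proof}
The bounds for one robot are Lemmas~\ref{lem:upper} and \ref{lem:lower}. For $k$ robots, divide the bound of Lemma~\ref{lem:lower} by $k$. For the upper bound, split $T_{\rm S}$ into $k$ arcs of equal length, as in \cite{frederickson}, and join both ends of each arc to the depot. Shortest paths in a simple polygon have length at most $P/2$, so this adds at most $P$ per robot.
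\end{proof}

If the spacing is multiplied by $\theta\to0$, subject to Assumption~\ref{ass}, then $J$ grows like $\theta^{-1}$ and $\sqrt\lambda$ like $\theta^{-1/2}$. The ratio thus tends to one for varying tolerances as well.

\begin{exmp}
Take a square of side $200$ m, with $\epsilon=0.25$ m and $\Delta=2\sigma_0^2$. Then $d\approx2.90$ m. \textsc{SweepTour} travels less than $15.0$ km, and every feasible tour is longer than $12.9$ km.
\end{exmp}

\subsection{The Shape of Near-Optimal Tours}\label{sec:rigid}
The defect also shows that no other local pattern ties with the lawnmower.

Fix a constant tolerance. Given $r,\eta>0$, call $x\in D$ \emph{regular} for a tour $T$ if there is a family $\mathcal L$ of parallel lines of spacing $d$ such that
\[
|\dist(y,T)-\dist(y,\mathcal L)|\le\eta\quad\text{for all }y\in B(x,r).
\]

\begin{thm}\label{thm:rigid}
Fix $\epsilon$ and a constant $\Delta\ge\sigma_0^2\log4$. Let $D_j$ be simple polygons with $P_j/A_j\to0$, and let $T_j$ be feasible tours for the de Wijs field with $\len(T_j)=(1+o(1))A_j/d$. For all $r,\eta>0$, the fraction of $D_j$ that is regular for $T_j$ tends to one.
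\end{thm}
\begin{proof}
Scale so that $d=\pi$. Let $\cN_j$ be the network in the proof of Lemma~\ref{lem:lower}, which now has no grid. Its conformal radius $R_j$ is at most $2$. Let $I_j$ be its defect. Lemma~\ref{lem:level} and \eqref{eq:sides} give
\[
\int_{D_j}I_j\le\pi\bigl(\len(T_j)+P_j\bigr)-A_j=o(A_j).
\]
The $\delta$-neighborhood of a connected set of length $L$ has area at most $2\delta L+\pi\delta^2$. By \eqref{eq:koebe}, the set $\{R_j<\delta\}$ therefore has area $O(\delta A_j)$ for $\delta\le2$. Hence $\int_{D_j}R_j^{-1/2}=O(A_j)$. The same bound shows that the points within any fixed distance of $\partial D_j$ or the link have area $o(A_j)$.

Suppose that, along a subsequence, a fixed positive fraction of the points is not regular. By Fubini's theorem and Markov's inequality, we can choose such points $x_j$ whose distance to $\partial D_j$ and the link tends to infinity, and for which
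\[
\int_{D_j}e^{-|y-x_j|}I_j\,dy\to0,\quad\int_{D_j}e^{-|y-x_j|}R_j^{-1/2}dy=O(1).
\]
Translate $x_j$ to the origin. The $R_j$ are $4$-Lipschitz, so a further subsequence converges locally uniformly to a function $R_\infty\le2$. By Fatou's lemma, $R_\infty>0$ almost everywhere.

Let $W$ be a component of $\{R_\infty>0\}$. By elliptic regularity the convergence on $W$ is locally smooth, so $R_\infty$ solves \eqref{eq:liouville} and is analytic and non-constant there. Choose a disc in $W$ on which $\nabla R_\infty\neq0$. The inequalities proved in Lemma~\ref{lem:defect} rest on Lemma~\ref{lem:grad}, whose conclusion passes to the limit. The limiting defect is zero on the disc, so $q=1$ there. Then \eqref{eq:s} gives $\nabla^2s=0$, and
\[
0=\nabla^2q=2|\Hess s|^2.
\]
Thus $s$ is affine on the disc. By analyticity, $R_\infty(y)=2\cos(v\cdot y+c)$ on $W$ for some unit vector $v$. Since $R_\infty$ is positive on $W$ and vanishes on $\partial W$, the set $W$ is an entire strip of width $\pi$.

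Disjoint strips are parallel, and ours cover almost all of the plane. So $\{R_\infty=0\}$ is a family $\mathcal L$ of parallel lines of spacing $\pi$. By \eqref{eq:koebe}, $\dist(\cdot,T_j)\to\dist(\cdot,\mathcal L)$ locally uniformly. Hence $x_j$ is regular for large $j$, a contradiction.
\end{proof}

\subsection{Rough Mat\'ern Fields}\label{sec:matern}
We now return to the formulation of \cite{dutta}, changing only the covariance and taking $D$ to be a convex polygon. The field is stationary with mean zero and covariance
\[
\sigma_0^2\,\frac{2^{1-\nu}}{\Gamma(\nu)}(\kappa r)^\nu K_\nu(\kappa r),\qquad\nu,\kappa>0.
\]
One noisy point sample is taken at each vertex of the tour, and vertices are free. The error in predicting $Z(x)$ must be at most a constant $\Delta$ for all $x\in D$. Let $L^*$ again denote the infimal length. With $\gamma$ denoting Euler's constant, define
\begin{equation}\label{eq:dmatern}
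d:=\frac{\pi e^{-\gamma}}{\kappa}\Bigl(\frac{\Delta}{\sigma_0^2}\Bigr)^{1/(2\nu)}.
\end{equation}
For a network $\cN$, let $V(x)$ be the variance of $Z(x)$ given the exact values of $Z$ on $\cN$.

\begin{lem}[Error and Conformal Radius]\label{lem:matern}
For each $\eta\in(0,1)$ there is a $c>0$ with the following property. If $\nu\le c$ and $\kappa d\le c$, then for every network and every point $x$ of a cell,
\begin{align*}
R(x)\le(1-\eta)\,2d/\pi&\implies V(x)<\Delta,\\
R(x)\ge(1+\eta)\,2d/\pi&\implies V(x)>\Delta.
\end{align*}
\end{lem}
\begin{proof}
Choose the unit of length so that $2d/\pi=1$. Scale the field so that its spectral density, with respect to $d\xi/(2\pi)^2$, is $2\pi(\kappa^2+|\xi|^2)^{-1-\nu}$. The covariance is then
\[
\phi_\nu(y)=\frac{(|y|/2\kappa)^\nu K_\nu(\kappa|y|)}{\Gamma(1+\nu)},\qquad\phi_\nu(0)=\frac{\kappa^{-2\nu}}{2\nu},
\]
and
\begin{equation}\label{eq:deltanu}
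\Delta=\frac{(e^\gamma/2)^{2\nu}}{2\nu}=\frac1{2\nu}+\gamma-\log2+O(\nu).
\end{equation}
In this normalization, decreasing $\kappa$ increases the spectral density and hence the error of every linear predictor.

\emph{First implication.} Predict $Z(x)$ by $\int Z\,d\omega_x$, where $\omega_x$ is the harmonic measure of the cell, and bound the error by its value at $\kappa=0$. The semivariogram there is $C_\nu r^{2\nu}$, with
\[
C_\nu=\frac{\Gamma(1-\nu)}{2\nu\,4^\nu\,\Gamma(1+\nu)}=\Delta\bigl(1+O(\nu^3)\bigr).
\]
Thus
\[
\frac{V(x)}{C_\nu}\le2\int|y-x|^{2\nu}d\omega_x-\iint|y-z|^{2\nu}d\omega_xd\omega_x.
\]
The double integral is at least $R(x)^{2\nu}$, by \eqref{eq:harm} and Jensen's inequality.

Baernstein's theorem \cite{baernstein} states that the Koebe function $z/(1-z)^2$ maximizes every integral mean $\int|h(re^{it})|^pdt$, $p>0$, among univalent $h$ with $h(0)=0$ and $h'(0)=1$. For $\nu\le1/8$, the single integral is therefore at most
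\[
\frac{R(x)^{2\nu}}{2\pi}\int_0^{2\pi}|1-e^{it}|^{-4\nu}dt=R(x)^{2\nu}\bigl(1+O(\nu^2)\bigr).
\]
Hence $V(x)\le\Delta(1-\eta)^{2\nu}(1+O(\nu^2))<\Delta$ for small $\nu$.

\emph{Second implication.} Suppose it fails at $x=0$ along a sequence of networks with $\nu_j\to0$ and $\kappa_j\to0$. Write $V_j\le\Delta_j$ for the errors and tolerances. Each cell contains $h_j(\bU)$ for a univalent $h_j$ with $h_j(0)=0$ and $h_j'(0)=1+\eta$. A subsequence converges locally uniformly to a univalent $h$. Fix $r<1$ with $R':=r(1+\eta)>1$. The smooth domain $\Omega':=h(r\bU)$ has conformal radius $R'$ at $0$, and it lies in the $j$-th cell for all large $j$.

Fix $\kappa>0$. For large $j$, replacing $\kappa_j$ by $\kappa$ can only reduce the error. Let $\|\cdot\|_\nu$ be the reproducing kernel norm of $\phi_\nu$, and suppose $b=\phi_\nu$ outside a compact subset of $\Omega'$. Then $u:=\phi_\nu-b$ vanishes on the network, so for $\nu=\nu_j$,
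\begin{equation}\label{eq:trial}
V_j\ge2u(0)-\|u\|_\nu^2=\phi_\nu(0)-\|b\|_\nu^2.
\end{equation}

At $\nu=0$ we have $\phi_0=K_0(\kappa|\cdot|)$ and $\|b\|_0^2=\frac1{2\pi}\int(|\nabla b|^2+\kappa^2b^2)$. Let $b_*$ equal $\phi_0$ outside $\Omega'$ and on its boundary, and solve $\nabla^2b_*=\kappa^2b_*$ inside. Green's representation formula gives $\|b_*\|_0^2=b_*(0)$. The function $b_*$ is positive, hence subharmonic in $\Omega'$. Since $K_0(t)=-\log(t/2)-\gamma+o(1)$ as $t\to0$, averaging its boundary values against harmonic measure gives
\[
\|b_*\|_0^2\le-\log(\kappa/2)-\gamma-\log R'+o_\kappa(1),
\]
where $o_\kappa(1)\to0$ as $\kappa\to0$ with $\Omega'$ fixed.

Approximate $b_*$ in $H^1$ by a smooth $b_0$ that equals $\phi_0$ outside a compact subset of $\Omega'$. Take $\chi\in C_c^\infty(\Omega')$ equal to one near $0$, and put $b_\nu:=b_0+(1-\chi)(\phi_\nu-\phi_0)$. Away from the origin, $\phi_\nu\to\phi_0$ with all derivatives and with uniform exponential decay. So $b_\nu\to b_0$ in $H^2$, and $\|b_\nu\|_\nu\to\|b_0\|_0$. Using $b_{\nu_j}$ in \eqref{eq:trial}, together with $\phi_\nu(0)=\frac1{2\nu}-\log\kappa+O(\nu)$, we obtain
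\[
\liminf_j\Bigl(V_j-\frac1{2\nu_j}\Bigr)\ge\gamma-\log2+\log R'-o_\kappa(1).
\]
For small $\kappa$ this contradicts $V_j\le\Delta_j$ and \eqref{eq:deltanu}, because $R'>1$.
\end{proof}

\begin{thm}\label{thm:matern}
For each $\eta\in(0,1)$ there is a $c>0$ such that the following holds for Mat\'ern fields with $\nu\le c$ and $\kappa d\le c$, where $d$ is given by \eqref{eq:dmatern}. For every convex polygon and every noise variance,
\[
\frac{A}{(1+\eta)d}-P\le L^*\le\frac{A}{(1-\eta)d}+\tfrac32P.
\]
\textsc{SweepTour} with spacing $(1-\eta)d$ and finitely many samples achieves the upper bound.
\end{thm}
\begin{proof}
Extend a feasible tour to a network as in Lemma~\ref{lem:lower}. Then $V\le\Delta$ on $D$, so Lemma~\ref{lem:matern} gives $R<(1+\eta)2d/\pi$. Theorem~\ref{thm:iso} and \eqref{eq:sides} yield the lower bound.

For \textsc{SweepTour}, Lemma~\ref{lem:matern} gives $V<\Delta$ in the cells, and $V=0$ on the tour. Insert vertices along a sequence that is dense in the tour. The field is mean-square continuous, so these noisy samples determine it on the tour, and the error decreases pointwise to $V$. The open sets on which the error is below $\Delta$ increase and cover the compact set $D$. Hence finitely many vertices suffice. Repeated vertices can be skipped without increasing the length, which is bounded as in Lemma~\ref{lem:upper}.
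\end{proof}

\section{Conclusions \& Future Directions}
For a de Wijs field with free samples and small prediction blocks, no planner can improve on the lawnmower by more than a multiple of the perimeter when the tolerance is constant. In large environments, any tour that matches it to leading order must imitate it locally. With a slowly varying tolerance, it is asymptotically enough to adapt the spacing according to \eqref{eq:spacing}.

Two questions remain. The first is whether the lawnmower is asymptotically optimal for a fixed positive smoothness, such as that of the exponential covariance. Theorem~\ref{thm:matern} gives a ratio tending to one only as $\nu\to0$, and we know of no substitute for Liouville's equation when $\nu>0$. The second is to find the optimal worst-case tour when each sample also costs time, as in \cite{suryan}.

\begin{thebibliography}{99}
\bibitem{dutta} S. Dutta, N. Wilde, P. Tokekar, and S. L. Smith, ``Approximation algorithms for robot tours in random fields with guaranteed estimation accuracy,'' arXiv:2210.08107, 2022.
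\bibitem{besag} J. Besag and D. Mondal, ``First-order intrinsic autoregressions and the de Wijs process,'' \emph{Biometrika}, vol. 92, 2005.
\bibitem{mccullagh} P. McCullagh and D. Clifford, ``Evidence for conformal invariance of crop yields,'' \emph{Proc. R. Soc. A}, vol. 462, 2006.
\bibitem{suryan} V. Suryan and P. Tokekar, ``Learning a spatial field in minimum time with a team of robots,'' \emph{IEEE Trans. Robotics}, vol. 36, 2020.
\bibitem{jakkala} K. Jakkala, S. Agarwal, J. O'Kane, and S. Akella, ``Informative path planning with guaranteed estimation uncertainty,'' arXiv:2602.05198, 2026.
\bibitem{grochenig} K. Gr\"ochenig, J. L. Romero, J. Unnikrishnan, and M. Vetterli, ``On minimal trajectories for mobile sampling of bandlimited fields,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 39, 2015.
\bibitem{ehler} M. Ehler, M. Gr\"af, S. Neumayer, and G. Steidl, ``Curve based approximation of measures on manifolds by discrepancy minimization,'' \emph{Found. Comput. Math.}, vol. 21, 2021.
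\bibitem{mosconi} S. Mosconi and P. Tilli, ``$\Gamma$-convergence for the irrigation problem,'' \emph{J. Convex Anal.}, vol. 12, 2005.
\bibitem{tilli} P. Tilli, ``Compliance estimates for two-dimensional problems with Dirichlet region of prescribed length,'' \emph{Netw. Heterog. Media}, vol. 7, 2012.
\bibitem{tillizucco} P. Tilli and D. Zucco, ``Asymptotics of the first Laplace eigenvalue with Dirichlet regions of prescribed length,'' \emph{SIAM J. Math. Anal.}, vol. 45, 2013.
\bibitem{polya} G. P\'olya, ``Two more inequalities between physical and geometrical quantities,'' \emph{J. Indian Math. Soc.}, vol. 24, 1960.
\bibitem{reggiani} D. Reggiani, ``Global minimality of lamellae for isotropic Ohta--Kawasaki and Yukawa energies,'' arXiv:2610.08485, 2026.
\bibitem{modica} L. Modica, ``A gradient bound and a Liouville theorem for nonlinear Poisson equations,'' \emph{Comm. Pure Appl. Math.}, vol. 38, 1985.
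\bibitem{stern} D. Stern, ``Scalar curvature and harmonic maps to $S^1$,'' \emph{J. Differential Geom.}, vol. 122, 2022.
\bibitem{liuminda} X. Liu and D. Minda, ``Distortion theorems for Bloch functions,'' \emph{Trans. Amer. Math. Soc.}, vol. 333, 1992.
\bibitem{bonk} M. Bonk, D. Minda, and H. Yanagihara, ``Distortion theorems for locally univalent Bloch functions,'' \emph{J. Anal. Math.}, vol. 69, 1996.
\bibitem{pommerenke} Ch. Pommerenke, \emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.
\bibitem{bandle} C. Bandle and M. Flucher, ``Harmonic radius and concentration of energy; hyperbolic radius and Liouville's equations,'' \emph{SIAM Review}, vol. 38, 1996.
\bibitem{saff} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{mondal} D. Mondal, ``Applying Dynkin's isomorphism: An alternative approach to understand the Markov property of the de Wijs process,'' \emph{Bernoulli}, vol. 21, 2015.
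\bibitem{karvonen} T. Karvonen and C. J. Oates, ``Why not to use the Gaussian kernel,'' arXiv:2608.26974, 2026.
\bibitem{frederickson} G. N. Frederickson, M. S. Hecht, and C. E. Kim, ``Approximation algorithms for some routing problems,'' \emph{SIAM J. Comput.}, vol. 7, 1978.
\bibitem{baernstein} A. Baernstein II, ``Integral means, univalent functions and circular symmetrization,'' \emph{Acta Math.}, vol. 133, 1974.
\end{thebibliography}
\end{document}
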